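# HOW MANY PRICES DO THE WELFARE THEOREMS NEED WHEN STOCKS ARE RETRADED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnisseau and Lachiri showed that, with three periods, a constrained Pareto optimum need not be a stock market equilibrium. We ask whether a richer notion of equilibrium can support all constrained optima and nothing else. There are $J$ firms with fixed production plans and $I$ consumers with quasi-linear utilities that are smooth and strongly concave in future consumption. With two periods, or with $I\le J+1$, finitely many prices suffice. Suppose instead that there are at least three periods, that $I\ge J+2$, that the event tree branches enough and that the final dividends have full rank. Then no notion of equilibrium based on finitely many real signals satisfies both welfare theorems, under a weak continuity condition. If equilibria may waste $\varepsilon$ units of the good, the shortest signals have $\Theta(\varepsilon^{-d/2})$ bits, where $d$ is the number of intermediate stock prices and the derivatives of the utilities obey fixed, sufficiently wide bounds. The lower bounds hold even at stock market equilibria with arbitrage-free prices. The impossibility also holds, with additively separable utilities, in Bonnisseau and Lachiri's five-node market once a third consumer is added.

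**Key words:** *second theorem of welfare economics, incomplete markets, constrained Pareto optimality, message spaces, communication complexity, non-convex programming*

**Mathematics Subject Classification:** 91B50, 90C26, 68Q11, 14P10

## 1 Introduction

Mathematically, this paper is about certificates of optimality. A sum of concave functions, each known to one agent only, is maximized over a publicly known set. If the set is convex, a vector of multipliers is a certificate. We determine how long a certificate must be for the non-convex set that arises when stocks are traded more than once.

The economic problem comes from Bonnisseau–Lachiri [3]. Their planner moves resources freely at the initial date. Later transfers must go through stock trades, at prices that the planner chooses. They derive first-order conditions for constrained Pareto optimality, obtain the Second Theorem of Welfare Economics with two periods, and give a three-period example in which it fails. They attribute the failure to arbitrage opportunities and conclude that the planner needs instruments beyond the budget constraints.

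We have two goals: (1) to decide whether additional instruments can repair the theorem, and (2) to measure how many are needed.

Taken alone, the Second Theorem is easy to repair, since a notion of equilibrium that admits every allocation satisfies it. We therefore ask for the First Theorem as well, exactly or up to a loss $\varepsilon$. To isolate the effect of retrading, we give each firm a single production plan. An equilibrium may involve any public message, such as personalized prices, taxes or quotas. We only require that each consumer can check her part of the equilibrium conditions from her own utility function. Utilities are quasi-linear, smooth and strongly concave in future consumption.

For goal (1), the answer depends on the number $I$ of consumers and the number $J$ of stocks. If $I\le J+1$, as in the example of [3], finitely many prices restore both theorems. Let $I\ge J+2$, with at least three periods, a sufficiently branching tree and final dividends of full rank. Then no finite list of real signals restores both theorems, under a weak continuity condition.

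For goal (2), let $d$ be the number of stock prices quoted strictly between the first and the last date. In the markets just described, and for sufficiently wide bounds on the derivatives of the utilities, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-d/2})$ bits (Theorem 4.1). This is the number of points in a grid of mesh $\sqrt\varepsilon$ on a cube of price systems. Arbitrage is not the obstacle: the allocation that is hard to certify is itself a stock market equilibrium at arbitrage-free prices.

Previous results on these markets concern a given notion of equilibrium. Competitive equilibria are generically constrained inefficient in the settings of Geanakoplos–Polemarchakis [8] and Geanakoplos et al. [7]. Dierker–Dierker–Grodal [5] give a production economy in which no equilibrium is constrained efficient. In a different model of retrading, Kilenthong–Townsend [11] restore both theorems by letting agents contract on the future price itself. Our result shows that, in the model of [3], an enlargement of comparable size cannot be avoided.

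We use the message spaces of Mount–Reiter [13] and Hurwicz [10]. The closest impossibility result is that of Calsamiglia [4], where the non-convexity lies in privately known technologies with increasing returns. Nisan–Segal [15] prove lower bounds for the allocation of indivisible goods. Alistarh–Korhonen [1, Appendix A] place small bumps on a grid to obtain lower bounds for sums of non-convex functions. We borrow the bumps, and the standard argument that exchanges one agent between two economies. The new difficulty is that all private data are now strongly concave, a case in which $O(\log(1/\varepsilon))$ bits suffice on a box (Tsitsiklis–Luo [17]). The room for the bumps must come from the stock market, and it must have dimension exactly $d$. Our upper bound combines the Yomdin–Gromov parametrization [9, 16], a branch-and-bound count as in Munos [14], and the coding of Kolmogorov–Tikhomirov [12].

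Section 2 proves general upper and lower bounds. Section 3 presents the economy and the geometry of its feasible set. Section 4 contains the economic results and a small example. Section 5 collects the proofs of the results of Section 3.

## 2 Decentralized Optimality Tests

Fix $I\ge2$, $\omega\in\mathbb R^n_{++}$, the box $\Omega=\prod_l[0,\omega_l]$, and a nonempty set
$$K\subset\Big\{x=(x^1,\dots,x^I)\in\Omega^I \;\Big|\; \sum_i x^i=\omega\Big\}.$$
For $L\ge1$, let $\mathcal U_L$ be the set of $C^2$ functions $v$ on $\Omega$ such that all partial derivatives of $v$ and all eigenvalues of $-D^2v$ lie in $[1/L,L]$. Let $\mathcal U^s_L$ be the subset of separable functions $v(x)=\sum_l v_l(x_l)$.

For a profile $v=(v^1,\dots,v^I)$, put $W_v(x)=\sum_i v^i(x^i)$. A point $x\in K$ is *$\varepsilon$-optimal* if $W_v(x)\ge\sup_K W_v-\varepsilon$, and *optimal* if this holds with $\varepsilon=0$. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$ or on the profile.

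**Definition 2.1.** A *test* on a class $\mathcal U$ consists of a set $M$ of messages and of subsets $M^i(v^i,x)\subset M$, for each $i$, $v^i\in\mathcal U$ and $x\in K$. A message in $\bigcap_i M^i(v^i,x)$ *supports* $x$ at $v$. The test is *$\varepsilon$-accurate* if, at every profile:

- **(S)** every optimal point is supported by some message;
- **(F$_\varepsilon$)** every supported point is $\varepsilon$-optimal.

It is *exact* if it is $0$-accurate. We write $\mathrm{Bits}(\varepsilon,\mathcal U)$ for the least value of $\log_2|M|$ among $\varepsilon$-accurate tests.

One real number can encode a whole profile, so a count of real signals needs a continuity condition. We use a weak form of the local threadedness of [13].

**Definition 2.2.** A test with $M\subset\mathbb R^m$ is *regular* if the following holds. Whenever $\theta\mapsto v_\theta$ is an affine map from a cube $[0,1]^N$ to $\mathcal U^I$ and $x$ is supported at every $v_\theta$, a supporting message can be chosen continuously in $\theta$ on some nonempty open subset of the cube.

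We begin with upper bounds. Call $K$ *$d$-polytopal* if there are semialgebraic maps $z_1,\dots,z_m$ on $\mathbb R^d$ such that
$$K=\bigcup_{q\in\mathbb R^d}\operatorname{conv}\{z_1(q),\dots,z_m(q)\}.$$

**Theorem 2.3.** *Let $L\ge1$ and $0<\varepsilon\le1/2$.*

*(a) If $\bar K$ is convex, then $\mathrm{Bits}(\varepsilon,\mathcal U_L)\le C\log(1/\varepsilon)$, and there is a regular exact test with $M=\mathbb R^{nI}$.*

*(b) If $K$ is $d$-polytopal with $d\ge1$, then $\mathrm{Bits}(\varepsilon,\mathcal U_L)\le C\varepsilon^{-d/2}$.*

*(c) For every $K$, $\mathrm{Bits}(\varepsilon,\mathcal U^s_L)\le C\varepsilon^{-1/2}$.*

We use the Yomdin–Gromov lemma in the following form (see [9] and [16, Theorem 2.3]). *A bounded semialgebraic set $Z$ of dimension at most $d$ is the union of the images of finitely many $C^2$ maps $(0,1)^d\to Z$ whose derivatives of order at most two are bounded.*

*Proof.* Normalize $v^i(0)=0$, and write $f=W_v$ and $f^*=\max_{\bar K}f$. In case (a), put $d=0$.

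*Near-optimal points.* We first claim that, for fixed $A$ and all $r\in(0,1]$,
$$\{x\in\bar K\mid f(x)\ge f^*-Ar^2\}\ \text{ is covered by } Cr^{-d}\text{ sets of diameter at most } Cr. \tag{2.1}$$
If $x$ and $x'$ belong to this set and their midpoint belongs to $\bar K$, strong concavity gives
$$f^*\ge f\big(\tfrac{x+x'}2\big)\ge f^*-Ar^2+\frac{\|x-x'\|^2}{8L}. \tag{2.2}$$
This proves (2.1) in case (a).

In case (b), apply the lemma to $Z=\{(z_1(q),\dots,z_m(q))\mid q\in\mathbb R^d\}$. Each resulting map $\varphi=(\varphi_1,\dots,\varphi_m)$ is Lipschitz and extends to $[0,1]^d$. The set $\bar K$ is the union of the polytopes $P_\varphi(t)=\operatorname{conv}\{\varphi_l(t)\}_l$.

Let $x=\sum_l\lambda_l\varphi_l(t)\in P_\varphi(t)$ satisfy $f(x)\ge f^*-Ar^2$. Keeping the convex weights fixed, put $g(t')=f(\sum_l\lambda_l\varphi_l(t'))$. Then $g\le f^*$, and the second derivatives of $g$ are bounded by a constant. Let $t^\circ$ be a point nearest to $t$ in the grid of mesh $1/\lceil1/r\rceil$ on $[0,1]^d$. The reflected point $2t-t^\circ$ lies in $[0,1]^d$, so
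$$g(t^\circ)\ge 2g(t)-g(2t-t^\circ)-Cr^2\ge f^*-C'r^2 .$$
Thus $x$ is within $Cr$ of $\{x'\in P_\varphi(t^\circ)\mid f(x')\ge f^*-C'r^2\}$. By (2.2), this set has diameter at most $Cr$. There are $O(r^{-d})$ pairs $(\varphi,t^\circ)$, which proves (2.1).

*A dialogue.* The cells of level $k$ are obtained by halving all sides of $\Omega^I$ $k$ times. We start with the cell of level $0$. When a cell $Q$ of level $k$ is examined, each agent announces the value and the gradient of $v^i$ at her component of the center of $Q$, rounded to multiples of $4^{-k}$ and $2^{-k}$ respectively. By Taylor's formula, the announcements for the parent cell leave a bounded number of possibilities. Each cell therefore costs $O(1)$ bits.

The announcements define an affine function $\ell_Q$ with $|f-\ell_Q|\le C_14^{-k}$ on $Q$. Let $m_Q=\sup_{Q\cap\bar K}\ell_Q$, and let $m_k$ be the largest $m_Q$ among the examined cells of level $k$. Keep the cells with $m_Q\ge m_k-2C_14^{-k}$, and examine their children.

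By induction, a cell containing a given maximizer of $f$ on $\bar K$ is kept at every level, and $|m_k-f^*|\le C_14^{-k}$. Every kept cell contains a point of $\bar K$ where $f\ge f^*-4C_14^{-k}$. By (2.1), at most $C2^{kd}$ cells are kept at level $k$.

Stop at the first $k$ with $C_14^{-k}\le\varepsilon/4$. Each agent then announces $v^i(x^i)$ to within $\varepsilon/(4I)$. The point $x$ passes if the announced sum is at least $m_k-\varepsilon/2$. Optimal points pass, and points that pass are $\varepsilon$-optimal.

Take transcripts as messages. Agent $i$ accepts a transcript if $x$ passes and her own announcements in it are correct. Only the true transcript can be accepted by everyone. Its length is at most $C\sum_{j\le k}2^{jd}+C\log(1/\varepsilon)$, which gives the bounds in (a) and (b).

*The remaining assertions.* For the exact test in (a), agent $i$ accepts $(p^1,\dots,p^I)$ if $p^i=\nabla v^i(x^i)$ and $x$ maximizes $z\mapsto\sum_jp^j\cdot z^j$ on $K$. This test is regular, and it is exact because $\bar K$ is convex.

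For (c), each agent codes each of her one-variable functions as above, on all dyadic intervals down to length $c\sqrt\varepsilon$. This costs $O(\varepsilon^{-1/2})$ bits and yields a public function within $\varepsilon/4$ of $f$. The point $x$ passes if it is $(\varepsilon/2)$-optimal for that function. $\square$

Lower bounds come from points where the curvature of $K$ cancels the concavity of the utilities.

**Definition 2.4.** A point $\bar x\in K\cap\operatorname{int}\Omega^I$ is a *flat point of order* $\nu\ge1$ if the following three conditions hold.

(i) There is a smooth immersion $\Phi(\zeta,r)$, defined near $0$ in $\mathbb R^k\times\mathbb R$, with $\Phi(0)=\bar x$. Its restriction to $\{r\ge0\}$ is a homeomorphism from a neighborhood of $0$ onto a neighborhood of $\bar x$ in $K$. The variable $r$ may be absent, and the conditions on it are then dropped.

(ii) There are quadratic polynomials $w^i$ with negative definite Hessians and $w^i(\bar x^i)=0$, such that $F=\sum_iw^i\circ\Phi^i$ satisfies $F_\zeta(0)=0$ and $F_r(0)<0$. Moreover, $F_{\zeta\zeta}(0)$ is negative semidefinite, with a kernel $\mathcal N$ of dimension $\nu$.

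(iii) For two agents, labelled $1$ and $2$, there are linear maps $\tau^i:\mathbb R^n\to\mathbb R^\nu$ such that $\tau^i\circ\Phi^i_\zeta(0)$ is injective on $\mathcal N$.

The flat point is *separable* if $\nu=1$, the $w^i$ are separable, and $\tau^1,\tau^2$ are coordinate functions.

**Theorem 2.5.** *Let $\bar x$ be a flat point of order $\nu$, and let $\pi\in\mathbb R^n_{++}$. There are $L,\lambda,c>0$ with the following property. For every small $\delta>0$, there are an integer $N\ge c\delta^{-\nu}$ and profiles*
$$v(\theta,\theta')=(v^1_\theta,v^2_{\theta'},v^3,\dots,v^I)\in\mathcal U_L^I,\qquad\theta,\theta'\in[0,1]^N,$$
*affine in $(\theta,\theta')$, such that:*

*(a) the gradient of the utility of agent $i$ at $\bar x^i$ is $\lambda\pi+\nabla w^i(\bar x^i)$;*

*(b) $\bar x$ is optimal at $v(\theta,\theta)$;*

*(c) at $v(\theta,\theta')$, $\ \sup_KW-W(\bar x)\ge c\delta^2\max_k(\theta_k-\theta'_k)$.*

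*If the flat point is separable, the utilities belong to $\mathcal U_L^s$.*

**Corollary 2.6.** *For this $L$ and all larger ones, $\mathrm{Bits}(\varepsilon,\mathcal U_L)\ge c\varepsilon^{-\nu/2}$ for small $\varepsilon$, and no regular exact test on $\mathcal U_L$ has $M\subset\mathbb R^m$ for a finite $m$. If the flat point is separable, the same holds on $\mathcal U^s_L$.*

*Proof.* By (S) and (b), some message supports $\bar x$ at each $v(\theta,\theta)$. A message that supports $\bar x$ at both $v(\theta,\theta)$ and $v(\theta',\theta')$ also supports it at $v(\theta,\theta')$ and at $v(\theta',\theta)$. By (c) and (F$_\varepsilon$), this forces $c\delta^2\|\theta-\theta'\|_\infty\le\varepsilon$.

Take $c\delta^2=2\varepsilon$. The $2^N$ vertices of the cube then need distinct messages, which gives the first assertion. For a regular exact test, we obtain a continuous injection of an open subset of $\mathbb R^N$ into $\mathbb R^m$. Invariance of domain gives $m\ge N$, and $N$ is arbitrarily large. $\square$

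*Proof of Theorem 2.5.* Translate each agent's coordinates so that $\bar x=0$.

*A ridge.* By (iii), we can take local coordinates $(t,s,r)$ in which $t=\tau^1x^1$ and $r$ is unchanged. The kernel $\mathcal N$ meets $\{t=0\}$ only at $0$, so $F_{ss}(0)$ is negative definite. The implicit function theorem gives a smooth $s(t)$ with $s(0)=0$ and $F_s(t,s(t),0)=0$. Replace $s$ by $s-s(t)$, and put $V(t)=F(t,0,0)$.

Now $F_{st}(0)=0$. Since $\mathcal N$ has dimension $\nu$, it is the $t$-space, and $V$ vanishes at $0$ together with its first and second derivatives. Write $\rho^2=\|s\|^2+r^2$. For some $\kappa>0$, near $0$ and for $r\ge0$,
$$F(t,s,r)\le V(t)-\kappa\rho^2. \tag{2.3}$$
Let $\gamma(t)\in K$ be the point with coordinates $(t,0,0)$. By (iii), $t\mapsto\tau^2\gamma^2(t)$ has a smooth local inverse $\Gamma$. For $x\in K$ near $0$,
$$\|\Gamma(\tau^2x^2)-t\|\le C\rho. \tag{2.4}$$

*Making the ridge flat and globally optimal.* Since $V$ vanishes to second order, multiplying it by a cutoff function at a small scale gives a function $\tilde V$ on $\mathbb R^\nu$ that equals $V$ near $0$ and has an arbitrarily small Hessian. Choose it so that $w^1-\tilde V\circ\tau^1$ is strongly concave.

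Choose $r_0>0$ so that the coordinates are defined, (2.3) and (2.4) hold, and $\tilde V(t)=V(t)$, on $O=\{x\in K\mid\|x\|_\infty\le2r_0\}$. Let $\psi$ be a smooth convex nonnegative function on $\mathbb R$ that vanishes exactly on $[-r_0,r_0]$. Put
$$\hat w^i(z)=w^i(z)-\Lambda\sum_l\psi(z_l)-\mathbf 1_{\{i=1\}}\tilde V(\tau^1z).$$
For $\Lambda$ large and $\eta>0$ small, the sum $\hat W(x)=\sum_i\hat w^i(x^i)$ satisfies
$$\hat W\le-\kappa\rho^2\ \text{ on } O,\qquad \hat W\le-1\ \text{ on } K\setminus O,\qquad \hat W(\gamma(t))=0\ \text{ for }\|t\|\le\eta. \tag{2.5}$$
We also take $\eta$ so small that the closed ball of radius $2\eta$ lies in the range of $\Gamma$.

*Bumps.* Let $\delta\le\min(\eta,1)$, and let $t_1,\dots,t_N$ be the nonzero points of $\delta\mathbb Z^\nu$ of norm at most $\eta$. Fix a smooth $\beta:\mathbb R^\nu\to[0,1]$ with $\beta(0)=1$, supported in the open ball of radius $1/2$. Fix a smooth $1$-periodic function $\chi_0$ with $\chi_0(0)=0$ and $\chi_0\ge\operatorname{dist}(\cdot,\mathbb Z)^2$. For $h\in(0,1]$, set
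$$g_\theta(t)=h\delta^2\sum_k\theta_k\,\beta\Big(\frac{t-t_k}\delta\Big),\qquad \chi(t)=h\delta^2\sum_{l=1}^\nu\chi_0\Big(\frac{t^{(l)}}\delta\Big),$$
where $t^{(l)}$ is the $l$th coordinate of $t$. Extend $g_\theta\circ\Gamma$ by zero. The first and second derivatives of $g_\theta$, $g_\theta\circ\Gamma$ and $\chi$ are bounded by $Ch$, with $C$ independent of $h,\delta,\theta$. Define
$$\begin{aligned}
v^1_\theta(z)&=\lambda\pi\cdot z+\hat w^1(z)+(g_\theta-\chi)(\tau^1z),\\
v^2_\theta(z)&=\lambda\pi\cdot z+\hat w^2(z)-(g_\theta\circ\Gamma)(\tau^2z),\\
v^i(z)&=\lambda\pi\cdot z+\hat w^i(z)\qquad(i\ge3).
\end{aligned}$$
For $h$ small and $\lambda$ large, these functions lie in one class $\mathcal U_L$, independent of $\delta$ and $\theta$. They are separable if the flat point is. Assertion (a) holds by construction.

The terms $\lambda\pi\cdot x^i$ add up to zero on the translated set $K$, and $W(0)=0$. At $\gamma(t_k)$, the welfare is $h\delta^2(\theta_k-\theta_k')$. This proves (c).

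For (b), note that $\nabla g_\theta$ vanishes on $\delta\mathbb Z^\nu$. Hence $\|\nabla g_\theta(t)\|\le Ch\operatorname{dist}(t,\delta\mathbb Z^\nu)$. On $O$, Taylor's formula and (2.4) give
$$g_\theta(t)-g_\theta(\Gamma(\tau^2x^2))\le Ch\operatorname{dist}(t,\delta\mathbb Z^\nu)\,\rho+Ch\rho^2\le\chi(t)+C'h\rho^2 .$$
Fix $h\le\kappa/C'$. Then (2.5) yields $W\le0$ on $O$. On $K\setminus O$ we have $W\le-1+h\delta^2\le0$. $\square$

## 3 Constrained Pareto Optimal Allocations

We use the model and the notation of [3]. The finite event tree $\mathfrak D$ has root $\xi_0$ and dates $0,\dots,T$, and all its terminal nodes are at date $T\ge1$. A node $\xi$ has predecessor $\xi^-$ and set of immediate successors $\xi^+$. The non-initial nodes form $\mathfrak D^+$ and the non-terminal ones form $\mathfrak D_-$. The *intermediate* nodes form $\mathfrak D^+_-=\mathfrak D^+\cap\mathfrak D_-$. There is one good at each node.

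Each of the $J\ge1$ firms has a single production plan. At $\xi\in\mathfrak D^+$, the vector of dividends is $y(\xi)\in\mathbb R^J_{++}$, and consumer $i$ has endowment $e^i(\xi)>0$. We call these data a *market*. The number of intermediate stock prices is
$$d=J\,|\mathfrak D^+_-| .$$

**Definition 3.1** ([3, Definition 3.1]). A plan of future consumptions $x\in(\mathbb R_+^{\mathfrak D^+})^I$ is *constrained feasible* if there are portfolios $a^i(\xi)\in\mathbb R^J_+$ with $\sum_ia^i(\xi)=(1,\dots,1)$ for $\xi\in\mathfrak D_-$, and prices $q(\xi)\in\mathbb R^J$ for $\xi\in\mathfrak D^+_-$, such that
$$x^i(\xi)=e^i(\xi)+y(\xi)\cdot a^i(\xi^-)+q(\xi)\cdot\big(a^i(\xi^-)-a^i(\xi)\big)\qquad\text{for all } i\text{ and }\xi\in\mathfrak D^+. \tag{3.1}$$
At terminal nodes, $q(\xi)=0$. The resources of date $0$ may be divided in any way.

From now on, $K$ is the set of these plans. It fits Section 2, with $n=|\mathfrak D^+|$ and $\omega(\xi)=\sum_ie^i(\xi)+\sum_jy_j(\xi)$.

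Consumer $i$ has consumption set $\mathbb R\times\mathbb R_+^{\mathfrak D^+}$ and utility $x^i(\xi_0)+v^i(x^i)$, where $v^i\in\mathcal U_L$ depends on future consumption. Outside $\Omega$, we extend $v^i$ by the infimum of its tangent planes.

Since transfers at date $0$ are free, an allocation is constrained Pareto optimal exactly when its future part maximizes $W_v$ on $K$. It is $\varepsilon$-optimal exactly when the planner cannot save more than $\varepsilon$ units at date $0$ while leaving everybody as well off.

**Proposition 3.2.** *(a) If $T\ge2$, then $K$ is $d$-polytopal. This remains true if the planner's prices are restricted to a nonempty semialgebraic set.*

*(b) If $T=1$ or $I\le J+1$, then $\bar K$ is convex.*

We call $q$ *arbitrage-free* if some $\pi\in\mathbb R_{++}^{\mathfrak D^+}$ satisfies
$$\pi(\xi)q(\xi)=\sum_{\eta\in\xi^+}\pi(\eta)\big(y(\eta)+q(\eta)\big)\qquad\text{for all }\xi\in\mathfrak D^+_-. \tag{3.2}$$

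**Definition 3.3.** A market with $T\ge2$ is *rich* if every node of date at most $T-2$ has at least $(J+1)(J+2)$ immediate successors and, for every node $\xi$ of date $T-1$, the vectors $y(\eta)$, $\eta\in\xi^+$, span $\mathbb R^J$.

With one stock, the second condition is automatic. The next theorem is the main step of the paper.

**Theorem 3.4.** *In a rich market with $I\ge J+2$, the set $K$ has a flat point $\bar x$ of order $d$. It is financed by strictly positive portfolios $\bar a$ and arbitrage-free prices $\bar q$. Moreover:*

*(i) all plans of $K$ close enough to $\bar x$ are financed by arbitrage-free prices;*

*(ii) each vector $p^i=\nabla w^i(\bar x^i)$ solves the linear equations (3.2) at $\bar q$, and $\sum_{\eta\in\xi_0^+}p^i(\eta)(y(\eta)+\bar q(\eta))=0$.*

Both results are proved in Section 5. The threshold $J+2$ has a simple explanation. At a given node, the trades of $J+1$ consumers tie the $J$ prices to their consumptions. A further consumer, who does not trade at the reference allocation, receives the product of a small trade and a small price change. This product offsets the concavity of the utilities in $J$ directions. With fewer consumers, the prices can generically produce any transfer, and the closure of $K$ shows no trace of the product.

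## 4 Equilibrium Concepts and the Theorems of Welfare Economics

By an *equilibrium concept* for a given market, we mean a test on $K$. The message lists all the prices and instruments. The set $M^i(v^i,x)$ records the equilibrium conditions of consumer $i$, together with any public conditions. Property (S) is the Second Theorem of Welfare Economics, and (F$_\varepsilon$) is the First Theorem up to a loss $\varepsilon$.

The stock market equilibrium with transfers of [3, Definition 4.5 and Theorem 4.6] is such a concept. So is the system of first-order conditions of [3, Theorem 3.4]. The market is public knowledge, the allocation is not counted as part of the message, and no incentive constraint is imposed. These conventions can only make lower bounds harder to prove.

**Theorem 4.1.** *Fix a market and $L\ge1$.*

*(a) If $T=1$ or $I\le J+1$, a regular equilibrium concept with $I|\mathfrak D^+|$ real signals satisfies both welfare theorems on $\mathcal U_L$. Moreover, $\mathrm{Bits}(\varepsilon,\mathcal U_L)=O(\log(1/\varepsilon))$.*

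*(b) If $T\ge2$, then $\mathrm{Bits}(\varepsilon,\mathcal U_L)=O(\varepsilon^{-d/2})$.*

*(c) Suppose that the market is rich, that $I\ge J+2$, and that $L$ exceeds a constant depending on the market. Then no regular equilibrium concept with finitely many real signals satisfies both welfare theorems on $\mathcal U_L$, and*
$$\mathrm{Bits}(\varepsilon,\mathcal U_L)=\Theta(\varepsilon^{-d/2})\qquad(\varepsilon\to0).$$

*(d) Assertion (c) remains true if (S) and (F$_\varepsilon$) are required only at allocations of stock market equilibria with date-$0$ transfers and arbitrage-free prices. It also remains true if the planner may only use arbitrage-free prices.*

*Proof.* Assertions (a) and (b) follow from Theorem 2.3 and Proposition 3.2. Assertion (c) follows from (b), Theorem 3.4 and Corollary 2.6.

For (d), apply Theorem 2.5 with a vector $\pi\gg0$ that satisfies (3.2) at $\bar q$. In all the resulting economies, consumer $i$ has the same gradient $\pi^i=\lambda\pi+p^i\gg0$ at $\bar x^i$. Put
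$$\bar q(\xi_0)=\lambda\sum_{\eta\in\xi_0^+}\pi(\eta)(y(\eta)+\bar q(\eta)),\qquad\pi^i(\xi_0)=1 .$$
By Theorem 3.4(ii), $\pi^i$ satisfies (3.2) at every non-terminal node, including the root.

Divide the resources of date $0$ in any way, and choose transfers that make the date-$0$ budgets bind. These transfers sum to zero. Multiply the budget inequalities of consumer $i$ by $\pi^i$ and add them. All terms in her chosen portfolios cancel, so no affordable plan has a larger $\pi^i$-value than her own. By concavity, her plan is optimal. The firms have no choice to make.

Hence $\bar x$ is a stock market equilibrium allocation at every profile $v(\theta,\theta')$. The proof of Corollary 2.6 uses no other allocation and no other profile, which gives the first part of (d).

By Theorem 3.4(i), restricting the planner to arbitrage-free prices does not change $K$ near $\bar x$. So $\bar x$ is still a flat point of order $d$. The upper bound persists by Proposition 3.2(a). $\square$

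**Remark 4.2.** The portfolios, prices, transfers and marginal rates of substitution are identical in all the economies $v(\theta,\theta')$. The lower bound therefore holds even if all of them are announced free of charge. It also applies to any concept designed for the more general preferences and technologies of [3].

The economies above have many nodes and non-separable utilities. Neither feature is needed for the impossibility. Consider the tree of the example in [3, Section 4]: the root $0$ has successors $1$ and $2$, which are followed by $3$ and $4$ respectively. A single stock pays $1$ at nodes $1,\dots,4$. With two consumers, this market falls under Theorem 4.1(a).

**Theorem 4.3.** *Take this market with three consumers and any positive endowments. For $L$ large enough, no regular equilibrium concept with finitely many real signals satisfies both welfare theorems on $\mathcal U^s_L$. Moreover, $\mathrm{Bits}(\varepsilon,\mathcal U_L^s)=\Theta(\varepsilon^{-1/2})$.*

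*Proof.* By Theorem 2.3(c) and Corollary 2.6, it suffices to find a separable flat point. View each portfolio $a(\xi)$ as a point of the plane $\{a^1+a^2+a^3=1\}$. For a small $h>0$, let
$$\bar a(0)=(0,\tfrac12,\tfrac12),\quad \bar a(1)=\bar a(0)+h(1,-1,0),\quad \bar a(2)=\bar a(0)+h(1,0,-1),\quad\bar q(1)=\bar q(2)=1.$$
The resulting plan $\bar x$ is interior. With $z=x-e$, equations (3.1) read
$$z(s+2)=a(s),\qquad z(s)-a(s)=(1+q(s))\,(a(0)-a(s)),\qquad s=1,2.$$
For $x$ near $\bar x$, we have $z(s)\ne a(s)$. Thus $a(0)$ lies on the line through $a(s)$ and $z(s)$, for both values of $s$. These two lines are transversal, so $(a,q)$ is a smooth function of $x$. The map $\Phi:(a,q)\mapsto x$ is therefore a local diffeomorphism onto the affine space $\{\sum_ix^i=\omega\}$. Near $\bar x$, the set $K$ corresponds to $r:=a^1(0)\ge0$. This is condition (i) of Definition 2.4.

A direct computation gives
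$$z^3(1)+z^3(3)+z^2(2)+z^2(4)-2=-2r+S,$$
where
$$S=(q(1)-1)\big(a^3(0)-a^3(1)\big)+(q(2)-1)\big(a^2(0)-a^2(2)\big).$$
All four factors of $S$ vanish at $(\bar a,\bar q)$. So $S$ is a quadratic form in the deviations from that point, and it takes positive values on $\{r=0\}$. Choose separable $w^i$ such that
$$\sum_iw^i(x^i)=z^3(1)+z^3(3)+z^2(2)+z^2(4)-2-\sum_{i,\xi}\mu^i_\xi\,\big(x^i(\xi)-\bar x^i(\xi)\big)^2 .$$
Let $\ell^i_\xi$ be the differential of $x^i(\xi)$ at $(\bar a,\bar q)$, restricted to $\{r=0\}$. The quadratic part of $F$ on $\{r=0\}$ is $S-\sum\mu^i_\xi(\ell^i_\xi)^2$.

First give all the $\mu^i_\xi$ the common value $\max S/\sum(\ell^i_\xi)^2$, which is positive. The form is then negative semidefinite, with a nonzero kernel. If the kernel has dimension at least two, increase one $\mu^i_\xi$ for which $\ell^i_\xi$ does not vanish on the kernel. This lowers the dimension by exactly one. Repeating, we reach dimension one, which gives (ii).

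Some $\ell^i_\xi$ is nonzero on the remaining kernel. Since $\sum_i\ell^i_\xi=0$, the same is true for a second consumer at the same node. Their consumptions at that node serve as $\tau^1$ and $\tau^2$ in (iii). $\square$

In this market, up to a constant factor, no equilibrium concept is more economical than having every consumer report her whole utility function to accuracy $\varepsilon$.

The example of [3] and the results above thus describe different obstacles. The first shows that one particular list of prices is too short, in a market where a longer finite list exists. With $J+2$ consumers, the planner's power to move intermediate prices can leave a $d$-dimensional family of almost equally good allocations. A certificate must then rule out improvements all along this family. We have not determined the exact exponent on $\mathcal U_L$ for markets with $I\ge J+2$ that are not rich.

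## 5 Proofs

### 5.1 Proof of Theorem 3.4

The proof has five steps:

1. Choose the reference prices and trades.
2. Show that consumptions near $\bar x$ determine portfolios and prices.
3. Show that each consumer's own consumption reveals her portfolios to first order.
4. Choose the linear parts of the $w^i$.
5. Choose their quadratic parts.

STEP 1: For each node $\xi$ of date at most $T-2$, give each $\eta\in\xi^+$ a label $\iota(\eta)\in\{1,\dots,J+2\}$, using every label at least $J+1$ times. The *traders* at $\eta$ are the $J+1$ consumers in $\{1,\dots,J+2\}\setminus\{\iota(\eta)\}$. There are no traders at terminal nodes. For $\xi\in\mathfrak D_-$, let $S^i(\xi)$ be the set of $\eta\in\xi^+$ at which $i$ is not a trader.

For each intermediate node $\eta$, we choose a price $\bar q(\eta)$ and an $I\times J$ matrix $B(\eta)$ of net sales. Its rows $B^i(\eta)$ sum to zero and vanish for non-traders. Write $R(\eta)=y(\eta)+\bar q(\eta)$, with $\bar q=0$ and $B=0$ at terminal nodes. A hat on a matrix denotes its first $J+2$ rows. For each $\xi$ of date at most $T-2$, we require:

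- **(P1)** each $\bar q(\eta)$, $\eta\in\xi^+$, is a strictly positive combination of the vectors $R(\eta')$, $\eta'\in\eta^+$;
- **(P2)** any $J$ of the vectors $R(\eta)$, $\eta\in\xi^+$, are linearly independent, and each $B(\eta)$ has rank $J$;
- **(P3)** if a $(J+2)\times J$ matrix $D$ satisfies $\operatorname{rank}\,[\,D+\hat B(\eta)\mid DR(\eta)\,]\le J$ for all $\eta\in\xi^+$, then $D=0$.

We proceed backwards in time. At each stage the vectors $R(\eta')$, $\eta'\in\eta^+$, span $\mathbb R^J$, by richness or by (P2) at the previous stage. So (P1) defines a nonempty open set. Let $\bar q(\eta)$ range over a bounded nonempty open subset of it. Let $B(\eta)$ range over a ball so small that its entries are less than $1/(IT)$ in absolute value and $|\bar q(\eta)\cdot B^i(\eta)|<e^i(\eta)$. Let $m$ be the dimension of the resulting open set of parameters $(\bar q(\eta),B(\eta))_{\eta\in\xi^+}$. Condition (P2) holds on an open dense subset of it.

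For (P3), fix a nonempty set $E\subset\{1,\dots,J+2\}$. The matrices $D$ whose nonzero rows are exactly those in $E$ form a set of dimension $J|E|$. Fix such a $D$ and a node $\eta$ with $i=\iota(\eta)\in E$.

Consider the minor of $[\,D+\hat B(\eta)\mid DR(\eta)\,]$ formed by the rows of $J$ of the traders and row $i$. The corresponding $J$ rows of $B(\eta)$ form a matrix $B'$ of free parameters. The part of the minor of degree $J$ in $B'$ is $\pm\det(B')\,\big(D^i\cdot R(\eta)\big)$. Hence the minor is a nonzero polynomial in $(\bar q(\eta),B(\eta))$.

There are at least $(J+1)|E|$ such nodes, and they involve disjoint sets of variables. The pairs consisting of $D$ and of parameters that satisfy all the rank conditions therefore form a semialgebraic set of dimension at most
$$J|E|+m-(J+1)|E|<m.$$
Its projection on the parameters is nowhere dense (see [2, Section 2.8] for the dimension theory used here). There are finitely many sets $E$, so (P1)–(P3) can be met together.

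Put $\bar a^i_j(\xi_0)=1/I$ and $\bar a(\eta)=\bar a(\eta^-)-B(\eta)$, and define $\bar x$ by (3.1). Then $\bar a\gg0$ and $\bar x\gg0$, so $\bar x\in\operatorname{int}\Omega^I$.

Multiplying the coefficients in (P1) along the branches of the tree gives a vector $\pi\gg0$ satisfying (3.2). Since the payoff vectors span $\mathbb R^J$, condition (P1) persists for all $q$ near $\bar q$. Those prices are arbitrage-free too. By (P2) and richness,
$$\text{the vectors } R(\eta),\ \eta\in S^i(\xi),\text{ span }\mathbb R^J,\quad\text{for all } i\text{ and }\xi\in\mathfrak D_-. \tag{5.1}$$

STEP 2: Let $x_k\to\bar x$ in $K$, with $x_k$ financed by $(a_k,q_k)$. We claim that $(a_k,q_k)\to(\bar a,\bar q)$. No bound on $q_k$ is assumed.

At date $T-1$, the portfolios converge because the final dividends span $\mathbb R^J$. Now let $\xi$ have date at most $T-2$, and suppose that $a_k(\eta)\to\bar a(\eta)$ for all $\eta\in\xi^+$. In matrix form, (3.1) says
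$$\big(a_k(\xi)-a_k(\eta)\big)\big(y(\eta)+q_k(\eta)\big)=x_k(\eta)-e(\eta)-a_k(\eta)y(\eta). \tag{5.2}$$
The right side tends to $B(\eta)R(\eta)$. Portfolios are bounded, so consider any subsequence along which $a_k(\xi)$ converges, say to $\bar a(\xi)+D$.

By (5.2), the matrix $a_k(\xi)-a_k(\eta)$, with the right side appended as a column, has rank at most $J$. In the limit,
$$\operatorname{rank}\,[\,D+B(\eta)\mid B(\eta)R(\eta)\,]\le J.$$
Subtracting $(D+B(\eta))R(\eta)$ from the last column and using (P3), we obtain $\hat D=0$.

The first $J+2$ rows of $a_k(\xi)-a_k(\eta)$ thus tend to $\hat B(\eta)$, which has rank $J$. By (5.2), $y(\eta)+q_k(\eta)\to R(\eta)$. The limit of (5.2) now gives $DR(\eta)=0$ for all $\eta\in\xi^+$, so $D=0$. The claim follows by backward induction. Together with Step 1, it proves assertion (i) of the theorem.

STEP 3: Write $a=\bar a+\alpha$ with $\sum_i\alpha^i=0$, and $q=\bar q+u$. Let $\Phi(\alpha,u)$ be the plan given by (3.1). For intermediate $\eta$, put
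$$\Delta^i(\eta)=\alpha^i(\eta^-)-\alpha^i(\eta),\qquad b^i(\eta)=B^i(\eta)\cdot u(\eta).$$
Then, exactly,
$$x^i(\eta)-\bar x^i(\eta)=\underbrace{R(\eta)\cdot\alpha^i(\eta^-)-\bar q(\eta)\cdot\alpha^i(\eta)+b^i(\eta)}_{\Lambda^i(\alpha^i,b^i)(\eta)}+\Delta^i(\eta)\cdot u(\eta). \tag{5.3}$$
At terminal nodes only the first term is present.

Regard $\Lambda^i$ as a linear map of $\alpha^i$ and of an arbitrary vector $b^i$ that vanishes where $i$ is not a trader. This map is injective. Indeed, suppose that $\Lambda^i(\alpha^i,b^i)=0$ and that $\alpha^i$ vanishes at the non-terminal successors of $\xi$. Then $R(\eta)\cdot\alpha^i(\xi)=0$ for $\eta\in S^i(\xi)$, and (5.1) gives $\alpha^i(\xi)=0$. By backward induction $\alpha^i=0$, and then $b^i=0$.

Since each $B(\eta)$ has rank $J$, the vectors $b^i$ determine $u$. So $\Phi$ is an immersion at $0$. It maps small $(\alpha,u)$ into $K$, and by Step 2 it maps every neighborhood of $0$ onto a set containing a neighborhood of $\bar x$ in $K$. This is condition (i) of Definition 2.4, with no variable $r$.

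STEP 4: Put $p^i=0$ for $i>J+2$. For $i\le J+2$, define $p^i\in\mathbb R^{\mathfrak D^+}$ forwards in time. At each $\xi\in\mathfrak D_-$, set $p^i(\eta)=0$ for $\eta\in\xi^+\setminus S^i(\xi)$, and solve
$$\sum_{\eta\in S^i(\xi)}p^i(\eta)R(\eta)=p^i(\xi)\bar q(\xi), \tag{5.4}$$
where the right side is $0$ at the root. A solution exists by (5.1).

If $\xi$ has date at most $T-2$, then $S^i(\xi)$ has at least $J+1$ elements. By (P2), for each of them the homogeneous system has a solution that does not vanish there. We can therefore choose $p^i(\eta)\ne0$ for all $\eta\in S^i(\xi)$. Equations (5.4) will give assertion (ii) of the theorem.

For intermediate $\eta$, write
$$p(\eta)=p^{\iota(\eta)}(\eta)\neq0,\qquad\sigma(\eta)=\Delta^{\iota(\eta)}(\eta).$$
Multiply (5.3) by $p^i(\eta)$ and sum over $i$ and $\eta$. The terms linear in $\alpha$ cancel by (5.4). The terms $p^i(\eta)b^i(\eta)$ vanish, because $p^i(\eta)=0$ whenever $i$ is a trader. What remains is
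$$\sum_ip^i\cdot(x^i-\bar x^i)=\sum_{\eta\in\mathfrak D^+_-}p(\eta)\,\sigma(\eta)\cdot u(\eta). \tag{5.5}$$

STEP 5: The matrix $G(\eta)=B(\eta)^{\top}B(\eta)$ is positive definite. Write $\|z\|_G^2=z^\top Gz$. The quadratic form
$$Q^i(\alpha^i,b^i)=\|\alpha^i(\xi_0)\|^2+\sum_{\eta\in\mathfrak D^+_-}\Big(b^i(\eta)^2+\frac{I-1}{I}\,p(\eta)^2\,\|\Delta^i(\eta)\|^2_{G(\eta)^{-1}}\Big)$$
is positive definite. Since $\Lambda^i$ is injective, there is a positive definite form $\tilde Q^i$ on $\mathbb R^{\mathfrak D^+}$ with $\tilde Q^i\circ\Lambda^i=Q^i$. Define
$$w^i(z)=p^i\cdot(z-\bar x^i)-\tfrac12\tilde Q^i(z-\bar x^i).$$
By (5.3) and (5.5), $F=\sum_iw^i\circ\Phi^i$ has no linear part, and its quadratic part is
$$F_2=\sum_\eta p(\eta)\,\sigma(\eta)\cdot u(\eta)-\tfrac12\sum_iQ^i .$$
At each intermediate node, we have $\sum_i(b^i)^2=\|u\|_G^2$. Since $\sum_i\Delta^i=0$, we also have
$$\frac{I-1}I\sum_i\|\Delta^i\|^2_{G^{-1}}=\|\sigma\|^2_{G^{-1}}+\frac{I-1}I\sum_{i\ne\iota(\eta)}\Big\|\Delta^i+\frac\sigma{I-1}\Big\|^2_{G^{-1}} .$$
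Completing the square, and omitting the argument $\eta$, we find
$$-2F_2=\sum_i\|\alpha^i(\xi_0)\|^2+\sum_{\eta\in\mathfrak D^+_-}\Big(\big\|u-pG^{-1}\sigma\big\|_G^2+\frac{I-1}I\,p^2\sum_{i\ne\iota(\eta)}\Big\|\Delta^i+\frac\sigma{I-1}\Big\|^2_{G^{-1}}\Big).$$
(This degeneracy is modelled on the non-uniqueness of the singular matrix nearest to the identity; see [6].)

Hence $F_2\le0$. Its kernel is given by $\alpha(\xi_0)=0$ and, at each intermediate node,
$$u=pG^{-1}\sigma,\qquad\Delta^i=-\frac{\sigma}{I-1}\quad(i\ne\iota(\eta)).$$
The vectors $\sigma(\eta)\in\mathbb R^J$ are free, so the kernel has dimension $J|\mathfrak D^+_-|=d$. This is condition (ii) of Definition 2.4.

Finally, for $i=1,2$, the injectivity of $\Lambda^i$ provides a linear map $\tau^i:\mathbb R^{\mathfrak D^+}\to\mathbb R^d$ with $\tau^i\Lambda^i(\alpha^i,b^i)=(\Delta^i(\eta))_\eta$. On the kernel, $\Delta^i(\eta)$ equals $\sigma(\eta)$ or $-\sigma(\eta)/(I-1)$. So condition (iii) holds as well. $\square$

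### 5.2 Proof of Proposition 3.2

• *Assertion (a).* For fixed $q$, the plan $x(a,q)$ in (3.1) is affine in $a$. The conditions $a\ge0$, $\sum_ia^i=(1,\dots,1)$ and $x(a,q)\ge0$ define a polytope $P(q)$. They consist of a fixed number of linear constraints whose coefficients are affine in $q$. The polytope contains the portfolio $a^\circ$ with all entries equal to $1/I$, and $x(a^\circ,q)$ does not depend on $q$.

For each subset $\Sigma$ of the constraints, let $a_\Sigma(q)$ be the solution of the corresponding equations if this solution is unique and lies in $P(q)$. Otherwise put $a_\Sigma(q)=a^\circ$. These maps are semialgebraic, and their values at $q$ include all vertices of $P(q)$. The maps $z_\Sigma(q)=x(a_\Sigma(q),q)$ show that $K$ is $d$-polytopal. If prices are restricted, put $a_\Sigma(q)=a^\circ$ at all inadmissible $q$.

• *Assertion (b).* If $T=1$, then $K$ is an affine image of the polytope of portfolios.

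Let $T\ge2$ and $I\le J+1$. Let $K'$ be the set of $x\in\Omega^I$ with $\sum_ix^i=\omega$ for which some portfolios satisfy (3.1) at the terminal nodes. It is a polytope containing $K$. We show that $K$ is dense in it.

Take $x\in K'$ and such portfolios $a$. After mixing them with $(x(a^\circ,0),a^\circ)$, with an arbitrarily small weight, we may assume that $x\gg0$ and $a\gg0$. The $I\times J$ matrices $a(\xi^-)-a(\xi)$, $\xi\in\mathfrak D^+_-$, have zero column sums and can be perturbed independently of one another. Since $J\ge I-1$, an arbitrarily small change of $a$ gives all of them rank $I-1$.

Redefine $x$ at the terminal nodes by (3.1); the change is small and keeps $x\gg0$. At each intermediate node, the vector $x(\xi)-e(\xi)-a(\xi^-)y(\xi)\in\mathbb R^I$ has zero sum. It is therefore equal to $(a(\xi^-)-a(\xi))q(\xi)$ for some $q(\xi)$. The modified plan belongs to $K$, so $\bar K=K'$. $\square$
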